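# Rényi thresholds for small penalties in the order selection of finite mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Nguyen (2025) showed that, in a two-component normal model, an information criterion can be order consistent only if its penalty diverges on the log-likelihood scale. They left open whether the AIC can ever be consistent for mixtures. We show that two thresholds govern these questions, both stated through the order $p$ of the Rényi divergences between neighbouring components. We consider identifiable mixtures of a positive continuous kernel on a compact parameter set without isolated points.

Suppose that the divergences are bounded for some $p>1$ and that the $k$-component class has finite local bracketing dimension. Then every bounded penalty, including the AIC, is inconsistent at a Baire-generic mixture of order $k$, once $2k+1$ components are allowed. If instead $p>2$ and the kernel is Lipschitz with an integrable envelope, then a consistent penalty must diverge, without any local entropy condition. Neither result uses derivatives.

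Neither threshold can be lowered. For a Lipschitz kernel on $[0,1]$ with finite local dimension and bounded Kullback–Leibler divergences, the AIC is consistent at every finite mixture. For a Lipschitz kernel on the Cantor set with bounded divergences of every order $p<2$, a consistent penalty may vanish infinitely often.

## 1 Introduction

Finite mixtures are a standard description of heterogeneous data (McLachlan and Peel, 2000), and their number of components is commonly chosen by an information criterion (IC). Most of the theory concerns penalties that are large enough for this choice to be consistent. This text concerns how small they can be.

Let $\phi_\theta=\phi(\cdot;\theta)$, for $\theta\in\mathbb T\subset\mathbb R^m$, be densities on $\mathbb X$ with respect to a measure $\mathfrak m$. Let $\mathcal M_k$ be the class of their mixtures with at most $k$ components. The mixtures of order $k$ form the set $\mathcal M_k^\circ=\mathcal M_k\setminus\mathcal M_{k-1}$, where $\mathcal M_0=\varnothing$. Given an independent and identically distributed (IID) sample with empirical measure $P_n$, an IC selects

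$$\hat k_n=\min\operatorname*{arg\,min}_{1\le k\le\bar k}\Big\{-\max_{f\in\mathcal M_k}P_n\log f+\mathrm{pen}_{k,n}\Big\}.$$

It is consistent at $f\in\mathcal M_k^\circ$ if $\mathrm P_f(\hat k_n=k)\to1$. We take the penalties to be deterministic and call

$$D_n(k,l)=n(\mathrm{pen}_{l,n}-\mathrm{pen}_{k,n}),\qquad k<l,$$

their gaps. The gaps are constant for the AIC (Akaike, 1974) and of order $\log n$ for the BIC (Schwarz, 1978).

Keribin (2000) proved consistency for diverging gaps under strong smoothness and moment conditions. Nguyen and Nguyen (2025), henceforth NN, replaced these by a Lipschitz condition, at the price of gaps that dominate $\log n$. They also proved that divergence is necessary in a normal model with at most two components (NN, Prop. 18), which underlies their version of the AIC/BIC conflict of Yang (2005). Yet some AIC-type criteria never erred in their largest simulations. They offered two explanations (NN, Sec. 3.5): either the error probability is small but positive, or the AIC is consistent in some mixture settings.

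The available lower bounds need more regularity than NN assume. Limit laws for the likelihood ratio require the normalised scores of the overfitted model to form a Donsker class (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003). The $\log\log n$ lower bound of Gassiat and van Handel (2013), which concerns almost sure consistency, rests on similar conditions. Zhang and Volgushev (2025) allow an unrestricted mixing distribution for Gaussian and Poisson kernels.

The work closest to ours is that of Battey, McCullagh and Xiang (2024). They mix two known densities whose ratio is attracted to a stable law of index $\alpha\in[1,2]$. The spurious component then receives positive weight with limiting probability $1-1/\alpha$, which vanishes when $\alpha=1$. Their null model is a single density. In order selection the smaller model is also fitted, and it may absorb the fluctuations that an extra component would otherwise exploit.

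We obtain lower bounds that allow for this fitting, with neither differentiability nor regular variation. They are stated in terms of

$$I_p(\theta,\theta')=\int\phi_\theta^p\,\phi_{\theta'}^{1-p}\,\mathrm d\mathfrak m,$$

which is finite exactly when the Rényi divergence of order $p>1$ is. Suppose that the kernel is positive and continuous, that finite mixtures are identifiable, and that $\mathbb T$ is compact without isolated points. Our results are then as follows.

| $I_p$ bounded near $\theta=\theta'$ for | Further hypothesis | Consistency on $\mathcal M_k^\circ$ requires | This fails with |
|---|---|---|---|
| some $p>1$ | $\mathcal M_k$ has finite local dimension, and $\bar k\ge2k+1$ | $\sup_nD_n(k,2k+1)=\infty$ (Theorem 4) | bounded Kullback–Leibler divergences (Theorem 8) |
| some $p>2$ | the Lipschitz condition of NN, and $\bar k\ge k+1$ | $D_n(k,k+1)\to\infty$ (Theorem 5) | $I_p$ bounded for every $p<2$ (Theorem 7) |

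In particular, both phenomena proposed by NN occur. The AIC is inconsistent in the Gaussian, Laplace and Student families that they study, but it is consistent for another kernel that satisfies all of their model assumptions.

Section 2 gives the assumptions and the lower bounds. Section 3 applies them and presents the two counterexamples. Section 4 records the limitations of the results, and Section 5 concludes. The longer proofs appear in Appendix A, and the results that we quote are stated in Appendix B.

## 2 Main results

### 2.1 Technical preliminaries

When a density $f$ has been fixed, we write $Pg=\int gf\,\mathrm d\mathfrak m$ and $P[g;\mathbb A]=P(g\mathbf 1_{\mathbb A})$. For nonnegative functions, put $\mathfrak h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\mathrm d\mathfrak m$ and

$$\mathcal M_k(f,\Delta)=\{g\in\mathcal M_k:\mathfrak h(f,g)\le\Delta\}.$$

We denote bracketing entropy with respect to $\mathfrak h$ by $H_{[\,]}$. The letters $c$ and $C$ stand for positive constants that may change between occurrences.

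The gain from overfitting is

$$\Lambda_n(k,l)=n\Big\{\max_{\mathcal M_l}P_n\log f-\max_{\mathcal M_k}P_n\log f\Big\},\qquad \Lambda_n(k,\infty)=\sup_{l>k}\Lambda_n(k,l).$$

For $k<l\le\bar k$, the definition of $\hat k_n$ gives

$$\Lambda_n(k,l)>D_n(k,l)\ \Longrightarrow\ \hat k_n\ne k.\tag{1}$$

### 2.2 Assumptions

We keep the labels of NN for the following conditions.

- **A1** The sample is IID from a density $f\in\mathcal M_k^\circ$, with $k\le\bar k$.
- **A2** The set $\mathbb T$ is compact and $\phi>0$.
- **A3** The kernel $\phi(x;\theta)$ is measurable in $x$ and continuous in $\theta$.
- **A4** The function $\max_\theta|\log\phi_\theta|$ is $P$-integrable.
- **A5** For some $G\in\mathcal L_1(\mathfrak m)$, we have $\phi_\theta\le G$ and $|\phi_\theta-\phi_{\theta'}|\le G\|\theta-\theta'\|_1$ for all $\theta,\theta'$.
- **B1** Each $\mathrm{pen}_{k,n}$ tends to zero.

We also use three further conditions.

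- **I** A finite mixture determines its mixing measure, and $\mathbb T$ has no isolated points.
- **R$_p$** For some $\eta>0$, we have $\sup\{I_p(\theta,\theta'):\|\theta-\theta'\|\le\eta\}<\infty$.
- **E** (at $f\in\mathcal M_k^\circ$, with constant $d$) For all $0<\varepsilon\le\Delta$, we have $H_{[\,]}(\varepsilon,\mathcal M_k(f,\Delta))\le d\log(e\Delta/\varepsilon)$.

By Jensen's inequality, R$_p$ weakens as $p$ decreases to one. Condition E, with some finite $d$ that may depend on $f$, is what we mean by finite local dimension. It is the entropy condition of Gassiat and van Handel (2013), imposed only on the class of the true order. The entropy of the singular, overfitted classes is not restricted.

We give $\mathcal M_k$ the topology of $\mathcal L_1(\mathfrak m)$. Under A2 and A3, Scheffé's lemma shows that a mixture depends continuously on its parameters. Hence $\mathcal M_k$ is compact, and its open subset $\mathcal M_k^\circ$ is a Baire space. Recall that a set is meagre if it is a countable union of nowhere dense sets, and that in a Baire space its complement is dense.

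Two elementary lemmas are used repeatedly.

**Lemma 1.** *Assume A2, A3, I and R$_p$ for some $p>1$, and let $f_1=\sum_{z=1}^k\pi_z\phi_{\theta_z}\in\mathcal M_k^\circ$. Choose $\theta'\notin\{\theta_1,\dots,\theta_k\}$ within $\eta/2$ of $\theta_1$, and put*

$$q_\tau=(1-\tau)f_1+\tau\phi_{\theta'}\in\mathcal M_{k+1}^\circ,\qquad 0<\tau<1.$$

*Every sufficiently small neighbourhood $\mathcal U$ of $f_1$ in $\mathcal M_k$ has the following property. The integral $\int g^pf^{1-p}\mathrm d\mathfrak m$ is bounded uniformly over $f\in\mathcal U$ and over $g$ equal to a member of $\mathcal U$, to some $q_\tau$, or to a component of $q_\tau$.*

*Proof.* By compactness and identifiability, $f\to f_1$ in $\mathcal M_k$ forces the atoms and weights to converge, up to labelling. For small $\mathcal U$, each $f\in\mathcal U$ therefore has its $z$th atom within $\eta/2$ of $\theta_z$, with weight at least $\pi_z/2$. Bounding $f$ below by this one term proves the claim for $g=\phi_\theta$ whenever $\|\theta-\theta_z\|\le\eta/2$. The other cases follow by convexity in $g$. ∎

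**Lemma 2.** *Assume A1–A3 and I, and write $f=\sum_z\pi_z\phi_{\theta_z}$. Let $\tilde f_n$ maximise the likelihood over the weights, with the atoms fixed at their true values. Then $\sup_x|f/\tilde f_n-1|=O_{\mathrm P}(n^{-1/2})$, and $P_n(\phi_{\theta_z}/\tilde f_n)=1$ for all $z$ with probability tending to one. Moreover,*

$$\Lambda_n(k,\infty)\le n\sup_{\theta\in\mathbb T}\{P_n(\phi_\theta/\tilde f_n)-1\}.\tag{2}$$

*Proof.* The log-likelihood of the weights is concave, with bounded scores and nonsingular information at an interior point. The fitted weights are thus $\sqrt n$-consistent and satisfy the first-order conditions with probability tending to one. Inequality (2) is the gradient bound of Lindsay (1983), and follows from $\log s\le s-1$. ∎

### 2.3 Inconsistency results

The next proposition, proved in Appendix A, is our main technical contribution. What matters is that $\epsilon$ depends on neither $\mathcal U$ nor $N$.

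**Proposition 3.** *Assume A2, A3, I and R$_p$ for some $p>1$. For all $d,A\in\mathbb N$, there is an $\epsilon=\epsilon(p,d,A)>0$ with the following property. If E holds with constant $d$ throughout a nonempty open set $\mathcal U\subset\mathcal M_k^\circ$, then for every $N$ there are $f\in\mathcal U$ and $n\ge N$ such that*

$$\mathrm P_f\{\Lambda_n(k,2k+1)>A\}>\epsilon.$$

**Theorem 4.** *Assume A2, A3, I and R$_p$ for some $p>1$. Outside a meagre subset of $\mathcal M_k^\circ$, every $f$ at which E holds satisfies*

$$\limsup_{n\to\infty}\mathrm P_f\{\Lambda_n(k,2k+1)>A\}>0\qquad\text{for all }A<\infty.$$

*Proof.* For $d,A,N\in\mathbb N$, let $\mathcal F_{d,A,N}$ consist of those $f\in\mathcal M_k^\circ$ at which E holds with constant $d$ and

$$\mathrm P_f\{\Lambda_n(k,2k+1)>A\}\le\epsilon(p,2d,A)\quad\text{for all }n\ge N.$$

Each of these probabilities is continuous in $f$, so the inequalities persist on the closure of $\mathcal F_{d,A,N}$. If $f_j\to f$, then $\mathcal M_k(f,\Delta)\subset\mathcal M_k(f_j,2\Delta)$ for large $j$. Hence E holds on the closure with constant $2d$. By Proposition 3, the closure has empty interior. Every $f$ that satisfies E but violates the conclusion lies in one of these countably many sets. ∎

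With a moment beyond the second, the Lipschitz condition can replace E. One extra component then suffices, and the conclusion holds at all large sample sizes.

**Theorem 5.** *Assume A2, A3, A5, I and R$_p$ for some $p>2$. For every $f$ in a dense subset of $\mathcal M_k^\circ$,*

$$\liminf_{n\to\infty}\mathrm P_f\{\Lambda_n(k,k+1)>A\}>0\qquad\text{for all }A<\infty.$$

The proof is in Appendix A. By (1), the two theorems have the following consequence.

**Corollary 6.**

1. *Under the hypotheses of Theorem 4, suppose that E holds at each point of $\mathcal M_k^\circ$ and that $\bar k\ge2k+1$. Any IC with $\sup_nD_n(k,2k+1)<\infty$, such as the AIC, is consistent on at most a meagre subset of $\mathcal M_k^\circ$.*
2. *Under the hypotheses of Theorem 5, suppose that $\bar k\ge k+1$. Any IC that is consistent throughout $\mathcal M_k^\circ$ has $D_n(k,k+1)\to\infty$.*

## 3 Example applications

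### 3.1 Gaussian, Laplace and Student $t$ mixture models

NN (Secs. 3.1–3.3) verify A2, A3 and A5 for these families on compact convex parameter sets. Identifiability follows from Holzmann, Munk and Gneiting (2006).

The integral $I_3$ is finite when $3\Sigma^{-1}-2\Sigma'^{-1}$ is positive definite for Gaussian covariances, when $3\gamma>2\gamma'$ for Laplace rates, and when $3v>2v'$ for Student degrees of freedom. These inequalities hold with a uniform margin near the diagonal, so R$_3$ holds. By Theorem 5, the AIC is inconsistent on a dense set of mixtures of every order $k<\bar k$.

### 3.2 Mixture of Student regression models

Let $\phi(u,y;\theta)=t_v(y-\theta u)$ for $|\theta|\le1$, where $t_v$ is a fixed Student density. Take $\mathfrak m$ to be the product of the law of a covariate $U$ and Lebesgue measure, and assume that $0<\mathrm E|U|^3<\infty$. Condition I holds because location mixtures of $t_v$ are identifiable. Ratios of components are at most $C(1+|u|)^{v+1}$, which gives R$_p$ for $p=1+3/(v+1)$.

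The function $\sqrt{\phi_\theta}$ is Lipschitz in $\theta$, with an envelope whose squared integral is at most $C\,\mathrm E\{U^2(1+|U|)\}$. Also $\mathfrak h(\phi_\theta,\phi_{\theta'})\ge c|\theta-\theta'|$, so E holds on $\mathcal M_1$. The AIC is therefore generically inconsistent on $\mathcal M_1$ when $\bar k\ge3$. This includes the case $\mathrm E|U|^{v+1}=\infty$, in which $I_2(\theta,\theta')=\infty$ whenever $\theta\ne\theta'$.

### 3.3 A model in which the penalty need not diverge

Let $\mathbb T$ be the middle-thirds Cantor set, and let $\theta|_j\in\{0,2\}^j$ denote the first $j$ ternary digits of $\theta$. Give $\mathbb X=\{(j,\sigma):j\ge1,\ \sigma\in\{0,2\}^j\}$ the counting measure, and define

$$\phi(j,\sigma;\theta)=c_*M_j\big(\mathbf 1\{\theta|_j=\sigma\}+\varepsilon_j\big),\qquad M_j=\exp(-2^{j^2}),\quad\varepsilon_j=M_j^{1+4/j}.\tag{3}$$

The normalising constant $c_*$ does not depend on $\theta$. Put $n_j=\lceil M_j^{-2-2/j}\rceil$.

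**Theorem 7.** *The kernel (3) satisfies A2–A5, I, and R$_p$ for every $p\in(1,2)$. For all $k$ and all $f\in\mathcal M_k^\circ$,*

$$\mathrm P_f\{\Lambda_{n_j}(k,\infty)=0\}\to1\qquad\text{as }j\to\infty.$$

*Hence some IC whose penalties all vanish at infinitely many $n$ is consistent at every mixture of order at most $\bar k$.*

### 3.4 A model in which the AIC is consistent

We next take $\mathbb T=[0,1]$ and regress a circular response on a heavy-tailed covariate. Give $\mathbb X=[e^4,\infty)\times(\mathbb R/\mathbb Z)$ the Lebesgue measure, and let $\langle s\rangle$ denote the distance from $s$ to $\mathbb Z$. With $w=w(u)=1/\log u$, define

$$b_u(s)=\min\Big\{1,\frac{(w-\langle s\rangle)_+}{w^2}\Big\},\qquad\varphi(u)=\frac{c_*}{u^2\log^4u},$$

$$\phi(u,y;\theta)=\varphi(u)\{b_u(y-u\theta)+e^{-u}\}.\tag{4}$$

The constant $c_*$ again normalises the kernel for every $\theta$. Given $u$, the error density is a narrow trapezoid resting on a very low floor.

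**Theorem 8.** *The kernel (4) satisfies A2–A5 and I, and the Kullback–Leibler divergences between its components are bounded. For all $k$ and all $f\in\mathcal M_k^\circ$, condition E holds at $f$ and*

$$\Lambda_n(k,\infty)\to0\qquad\text{in }\mathrm P_f\text{-probability}.$$

*Hence every IC that satisfies B1 and $\liminf_nD_n(k,l)>0$ for all $k<l\le\bar k$ is consistent at every mixture of order at most $\bar k$. In particular, the AIC is consistent.*

A displaced component spends some of its mass on the floor of the true density, where the sample almost never falls. This loss dominates the fluctuations at every displacement, as in the unfavourable fair games of Feller (1945). For small displacements, the many steep edges imitate a density with jumps (cf. Ibragimov and Has'minskii, 1981, Ch. V), although the kernel is Lipschitz.

## 4 Limitations

Theorems 7 and 8 show that the exponents in Theorems 5 and 4 cannot be lowered. We have not decided whether Theorem 5 holds at $p=2$. We also do not know whether A5 can replace E in Theorem 4 when $p\le2$, or whether $k+1$ can replace $2k+1$ there. The parameter set in Theorem 7 is permitted by A2, but it is not an interval.

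The lower bounds hold on generic or dense sets, so they do not decide the behaviour at a prescribed mixture. The error probabilities that they guarantee may be very small. The two counterexamples were built to test hypotheses, and the bounds in the proof of Theorem 8 decay only as a power of $\log\log n$. They do not support the use of the AIC in practice.

## 5 Discussion

The assumptions of NN give one sufficient penalty rate for a wide class of kernels. Our results show that these assumptions do not force a consistent penalty to grow at all. Growth is forced by integrability of the ratios of neighbouring components. Under the respective side conditions, a moment beyond the first rules out bounded gaps, and a moment beyond the second rules out bounded subsequences of gaps.

The proof of Proposition 3 uses little beyond compactness, local entropy, and the existence of nearby convex combinations outside the model. It may therefore be useful for other nested families for which no likelihood expansion is available.

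## Appendix A

In the first two proofs, once $f$ is fixed, we write

$$\rho=f'/f,\qquad\ell_{f'}=\max(\log\rho,-4)$$

for $f'\in\mathcal M_k$. Truncating the log-likelihood ratio from below is a device of Wong and Shen (1995). Both proofs take $f$ to be a nearest point of $\mathcal M_k$ to a mixture outside it, as in the classical Bunt–Motzkin characterisation of convex sets.

### Proof of Proposition 3

We may assume that $p<3/2$. Fix $\beta\in(2-p,1)$ depending only on $p$, so that $\beta>1/2$. All constants in this proof depend only on $p$, $d$ and $A$.

**Step 1: the density.** Choose $f_1\in\mathcal U$, shrink $\mathcal U$ so that Lemma 1 applies, and put $q=q_\tau$. Let $f$ maximise the continuous functional

$$\Psi(f')=\int q^{3/4}f'^{1/4}\,\mathrm d\mathfrak m$$

over $\mathcal M_k$. Since $q\ge(1-\tau)f_1$, the Cauchy–Schwarz inequality gives

$$(1-\tau)^{3/2}\le\Psi(f_1)^2\le\Psi(f)^2\le1-\mathfrak h^2(f,q).$$

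Thus both $q$ and $f$ tend to $f_1$ as $\tau\to0$. We take $\tau$ small enough that $f\in\mathcal U$, and put $r=q/f$.

For each $f'\in\mathcal M_k$, we have $\ell_{f'}\le4(\rho^{1/4}-1)\le2(\rho^{1/2}-1)$. Therefore

$$P\ell_{f'}\le-2\mathfrak h^2(f,f'),\qquad P(r^{3/4}\ell_{f'})\le4\{\Psi(f')-\Psi(f)\}\le0.\tag{5}$$

**Step 2: the scale.** Put $\xi=r-1$ and $\Gamma(y)=P(\xi^2\wedge y|\xi|)$ for $y>0$. The function $\Gamma$ is continuous, and it is positive because $q\notin\mathcal M_k$. By Lemma 1,

$$\Gamma(y)\le y^{2-p}P|\xi|^p=o(y^\beta)\qquad\text{as }y\to\infty.$$

So $\Gamma(y)/y^\beta$ attains its maximum over $[4,\infty)$ at some $R$. This choice is modelled on Pólya peaks (Bingham, Goldie and Teugels, 1987, Sec. 2.5).

With $W=\Gamma(R)/R^2$, we have $0<W\le\|q-f\|_1/4$ and

$$\Gamma(y)\le R^2W(y/R)^\beta\qquad(y\ge4).\tag{6}$$

Since $P(r>y)\le4\Gamma(y)/y^2$ for $y\ge4$, it follows that

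$$P(r>4\vee Rz)\le4Wz^{\beta-2}\qquad(z>0).\tag{7}$$

Equality holds in (6) at $y=R$. Comparing right derivatives there gives $P[|\xi|;|\xi|>R]\le\beta RW$. Hence

$$P[\xi^2;|\xi|\le R]\ge(1-\beta)R^2W.\tag{8}$$

**Step 3: a tilted law.** Let $t=R^{-3/4}\le1/2$. For a constant $K\ge1$ to be chosen, define

$$\zeta=K\wedge tr^{3/4},\qquad\mathrm dQ=\frac{1+\zeta}{1+P\zeta}\,\mathrm dP.$$

Jensen's inequality gives $0\le P\zeta\le t$.

On $\{r\le4\}$ we have $|\zeta-t|\le t|\xi|$, and (6) gives $t^2\Gamma(4)\le4W$. On $\{r>4\}$ we have $0\le\zeta-t\le K(1\wedge r/R)^{3/4}$. By (7), and because $\beta>1/2$,

$$P(\zeta-t)^2\le4W+6K^2W\int_0^1z^{\beta-3/2}\,\mathrm dz\le CK^2W.\tag{9}$$

By (7) again, and because $\beta<1$,

$$P(tr^{3/4}-K)_+=\int_K^\infty P(r>Rs^{4/3})\,\mathrm ds\le12K^{-1/3}W.\tag{10}$$

**Step 4: a larger mixture gains under $Q$.** For $\gamma\in(0,1]$, let

$$g=f+\frac\gamma R(q-f)\in\mathcal M_{2k+1},\qquad v=\frac gf-1=\frac{\gamma\xi}R\ge-\frac14.$$

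By (6), $P(v^2\wedge|v|)\le\gamma^{2-\beta}W$. Both $v-\log(1+v)$ and $\frac14\log^2(1+v)$ are at most $v^2\wedge|v|$. Since $Pv=0$, we obtain

$$P\log(g/f)\ge-\gamma^{2-\beta}W,\qquad P\log^2(g/f)\le4W.\tag{11}$$

The functions $\zeta-t$ and $\log(g/f)$ both have the sign of $\xi$. On $\{|\xi|\le R\}$, we have

$$|\log(g/f)|\ge\frac{\gamma|\xi|}{2R},\qquad|\zeta-t|\ge\frac{|\xi|}{2R}.$$

To check the second inequality, use $1-r^{3/4}\ge\frac34|\xi|$ when $r<1$, concavity of $r^{3/4}$ when $1\le r\le R$, and $\zeta\ge1$ when $r>R$.

Writing $1+\zeta=(1+t)+(\zeta-t)$ and applying (8) and (11), we find that

$$P\{(1+\zeta)\log(g/f)\}\ge\Big\{\frac{\gamma(1-\beta)}4-\frac32\gamma^{2-\beta}\Big\}W.$$

As $2-\beta>1$, we may fix $\gamma$ so that the quantity in braces is positive. Call it $6c_0$. Then

$$Q\log(g/f)\ge4c_0W.\tag{12}$$

The constant $c_0$ does not depend on $K$.

**Step 5: members of $\mathcal M_k$ gain less.** Since $\ell_{f'}\ge-4$, inequalities (5) and (10) give $P(\zeta\ell_{f'})\le48K^{-1/3}W$. Fix $K\ge1$ with $48K^{-1/3}\le c_0$. Then

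$$Q\ell_{f'}\le-\mathfrak h^2(f,f')+c_0W\qquad(f'\in\mathcal M_k).\tag{13}$$

**Step 6: sampling from $Q$.** Suppose that the sample is drawn from $Q$ and that $nW\ge1$. Note that $Q\le(1+K)P$. By (11), (12) and Chebyshev's inequality,

$$P_n\log(g/f)\ge3c_0W\tag{14}$$

except with probability at most $C/(nW)$.

For nonnegative functions $f'$ and $f''$, put $s=|\ell_{f'}-\ell_{f''}|/2$. Then

$$2(e^s-1-s)\le(e^s-1)^2\le e^4(\sqrt{f'}-\sqrt{f''})^2/f.$$

Thus the Bernstein norm of $(\ell_{f'}-\ell_{f''})/2$ under $Q$ is at most $C\mathfrak h(f',f'')$. The map $f'\mapsto\ell_{f'}$ is monotone and $\ell_f=0$, so condition E and fact (F1) yield

$$\mathrm E_Q\sup_{f'\in\mathcal M_k(f,\Delta)}|(P_n-Q)\ell_{f'}|\le C(\Delta n^{-1/2}+n^{-1}).$$

Apply Markov's inequality on the ball of radius $\sqrt W$ and on the shells with outer radii $2^j\sqrt W$, for $j\ge1$, and sum the probabilities. This shows that

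$$(P_n-Q)\ell_{f'}\le\mathfrak h^2(f,f')+c_0W\quad\text{for all }f'\in\mathcal M_k,$$

except with probability at most $C(nW)^{-1/2}$. On this event, (13) gives $P_n\log(f'/f)\le2c_0W$ throughout $\mathcal M_k$. Together with (14),

$$Q^n\{\Lambda_n(k,2k+1)\ge c_0nW\}\ge1-C(nW)^{-1/2}.$$

**Step 7: return to $P$.** Choose $B\ge1$ with $c_0B>A$ and $CB^{-1/2}\le1/2$, and put $n=\lceil B/W\rceil$. Then $B\le nW\le B+1$. By (9), $P(\mathrm dQ/\mathrm dP)^2\le1+C'W$ for a constant $C'$. The Cauchy–Schwarz inequality now gives

$$\frac14\le Q^n\{\Lambda_n(k,2k+1)>A\}^2\le e^{C'(B+1)}\,\mathrm P_f\{\Lambda_n(k,2k+1)>A\}.$$

Take $\epsilon=e^{-C'(B+1)}/8$. Finally, $W\to0$ as $\tau\to0$, so $n\ge N$ for small $\tau$. ∎

### Proof of Theorem 5

Take any $f_1\in\mathcal M_k^\circ$, with $q=q_\tau$ and an open $\mathcal U$ as in Lemma 1. Let $f$ minimise the lower semicontinuous functional $f'\mapsto\int q\log(q/f')\,\mathrm d\mathfrak m$ over $\mathcal M_k$. Its value at $f_1$ is at most $\int(q-f_1)^2/f_1\,\mathrm d\mathfrak m\le C\tau^2$. By Pinsker's inequality, $f\to f_1$ as $\tau\to0$. It therefore suffices to prove the conclusion at $f$, for each small fixed $\tau$.

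Put $r=q/f$. For $f'\in\mathcal U$, we have $P(r\log\rho)\le0$. Lemma 1 bounds $Pr^p$ and $P\rho^{1-p}$, and hence every moment of $(\log\rho)_-$. Also $P(\rho<e^{-4})\le C\mathfrak h^2(f,f')$. Choose $s\in(1/2,1-1/p)$. Hölder's inequality with three factors gives

$$P(r\ell_{f'})\le P[r|\log\rho|;\rho<e^{-4}]\le C\mathfrak h^{2s}(f,f').$$

Let $\hat f$ be a maximum likelihood estimator in $\mathcal M_k$. Since $2s>1$, fact (F2) implies that $\sqrt nP(r\ell_{\hat f})\le o_{\mathrm P}(1)$.

Next put $a=1/2-1/p$. For $f',f''\in\mathcal M_k$,

$$|\ell_{f'}-\ell_{f''}|\le\log(1+e^4|f'-f''|/f)\le C(|f'-f''|/f)^a.$$

By (F2), $r\ell_{f'}$ is then Hölder continuous in the mixture parameters, with coefficient $Cr(G/f)^a$. This coefficient lies in $\mathcal L_2(P)$, by Hölder's inequality. The class $\{r\ell_{f'}\}$ thus has polynomial bracketing numbers. The same inequalities give

$$\|r\ell_{\hat f}\|_{\mathcal L_2(P)}\le C\|\hat f-f\|_1^a=o_{\mathrm P}(1).$$

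By (F3), we conclude that $\sqrt nP_n(r\ell_{\hat f})\le o_{\mathrm P}(1)$.

Put $f^*=\hat f\vee e^{-4}f$. Since $q/f^*=r\exp(-\ell_{\hat f})\ge r-r\ell_{\hat f}$,

$$\sqrt nP_n(q/f^*-1)\ge\sqrt nP_n(r-1)-o_{\mathrm P}(1).$$

By averaging, the same bound holds with $q$ replaced by one of its $k+1$ components, say $\phi_\vartheta$.

Compare $\hat f$ with $(1-n^{-1/2})\hat f+n^{-1/2}\phi_\vartheta\in\mathcal M_{k+1}$. Using $\hat f\le f^*$, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we obtain

$$\Lambda_n(k,k+1)\ge\sqrt nP_n(r-1)-P_n(1+e^4\phi_\vartheta/f)^2-o_{\mathrm P}(1).$$

By Lemma 1 and the law of large numbers, the second term converges to a finite limit for each of the $k+1$ components. The first term is asymptotically normal, with positive variance because $q\ne f$. The conclusion follows. ∎

### Proof of Theorem 7

Conditions A2 and A3 are clear. At level $j$ we have $|\log\phi|\le C2^{j^2}$, and this level has probability at most $CM_j$ under any mixture. This gives A4. If $\theta|_j\ne\theta'|_j$, then $|\theta-\theta'|\ge3^{-j}$, so A5 holds with $G(j,\sigma)=c_*3^jM_j$. A mixture density determines the mixing mass of every cylinder, which gives I.

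We have $\phi_\theta\le\phi_{\theta'}$ except at the points $(j,\theta|_j)$. Hence, for $1<p<2$,

$$I_p(\theta,\theta')\le1+C\sum_jM_j^{1-(p-1)(1+4/j)}<\infty.$$

Now let $f=\sum_z\pi_z\phi_{\theta_z}$ and $n=n_j$. The expected number of observations above level $j$ is $O(n_jM_{j+1})=o(1)$. The expected number at level $j$ whose label is not some $\theta_z|_j$ is $O(2^jM_j^{2/j})=o(1)$. We work on the event that there are none of either kind.

If $\theta|_j=\theta_z|_j$ for some $z$, then $\phi_\theta=\phi_{\theta_z}$ on the sample. By Lemma 2, $P_n(\phi_\theta/\tilde f_n)=1$ for all such $\theta$, with probability tending to one.

For any other $\theta$, level $j$ contributes at most $C\varepsilon_j=o(M_j)$ to $P_n(\phi_\theta/f)$. The lower levels contribute an average with mean at most $1-c_*M_j$, whose terms are bounded by $2/\varepsilon_{j-1}$. There are at most $2^j$ distinct averages of this kind. By Chebyshev's inequality, their largest deviation is

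$$O_{\mathrm P}\big(2^{j/2}\varepsilon_{j-1}^{-1}n_j^{-1/2}\big)=O_{\mathrm P}\big(2^{j/2}M_{j-1}^{-5}M_j^{1+1/j}\big)=o_{\mathrm P}(M_j).$$

Lemma 2 also gives $f/\tilde f_n=1+o_{\mathrm P}(M_j)$ uniformly. So $P_n(\phi_\theta/\tilde f_n)<1$ for all of these $\theta$, with probability tending to one. By (2), $\Lambda_{n_j}(k,\infty)=0$.

For the last assertion, use no penalty when $n\in\{n_j\}$, and use $\mathrm{pen}_{k,n}=kn^{-1}\log^2n$ otherwise. Consistency follows from the first assertion and (F5). ∎

### Proof of Theorem 8

We extend (4) to all real $\theta$. For fixed $u$, the *support* of $\theta$ is the arc $\{y:b_u(y-u\theta)>0\}$. It consists of a *plateau*, where $b_u=1$, and two *ramps*, each of length $w^2$. On the ramps, the derivative of $b_u(y-u\theta)$ in $\theta$ has modulus

$$\lambda=\lambda(u)=u\log^2u.$$

Constants may depend on $f$.

**Step 1: the basic assumptions.** Conditions A2 and A3 are clear. Since $\varphi\lambda=c_*/(u\log^2u)$ is integrable, A5 holds with $G=\varphi\lambda$. We have $|\log\phi|\le|\log\varphi|+u$ and $\int u\varphi\,\mathrm du<\infty$. This gives A4 and bounds the Kullback–Leibler divergences.

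The first Fourier coefficient in $y$ of a mixture is a known positive multiple of $\sum_z\pi_ze^{2\pi iu\theta_z}$. Distinct exponentials are linearly independent on a half-line, so I holds.

**Step 2: elementary estimates.** For small $\delta>0$, put

$$L=\log(1/\delta),\qquad V(\delta)=\delta L^{-4},\qquad S(\delta)=V(\delta)\log L.$$

The ratio $S(\delta)/\delta$ is increasing. The solution of $\lambda(u)=1/\delta$ is asymptotic to $1/(\delta L^2)$, and direct integration gives

$$\int_{\lambda>1/\delta}\varphi w^2\,\mathrm du+\int_{\lambda\le1/\delta}\varphi w^2(\lambda\delta)^{3/2}\,\mathrm du\le CV(\delta),\tag{15}$$

$$\int_{\lambda>1/\delta}\varphi\,(u\delta\wedge1)\,\mathrm du\le CS(\delta).\tag{16}$$

By counting periods, we also have

$$\mathrm{Leb}\{u\in[U,2U]:\langle uh\rangle\le s\}\le4sU\qquad\text{whenever }U|h|\ge1.\tag{17}$$

Write $f=\sum_z\pi_z\phi_{\theta_z}$ and fix an atom $\theta_z$. Define the strip

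$$\mathbb W_\delta=\big\{(u,y):\lambda\ge2/\delta,\ u\delta\le w/2,\ y-u\theta_z\in[-w+w^2,-w+u\delta]\bmod1\big\}.$$

It lies on the plateau of $\theta_z$, and outside the support of $\theta_z+t$ for every $t\in[\delta,2\delta]$. Its sections have length at least $u\delta/2$. Its range of $u$ has endpoints of orders $1/(\delta L^2)$ and $1/(\delta L)$. Therefore

$$\int_{\mathbb W_\delta}\varphi\,\mathrm d\mathfrak m\ge cS(\delta).\tag{18}$$

For negative displacements we use the mirror image of this strip.

**Step 3: condition E.** Let $J$ be an interval of length $\delta$. Let $b^+$ and $b^-$ be the supremum and infimum of $b_u(y-u\theta)$ over $\theta\in J$. For every $u$,

$$\int(\sqrt{b^+}-\sqrt{b^-})^2\,\mathrm dy\le\int(b^+-b^-)\,\mathrm dy\le2u\delta\wedge1.$$

If $\lambda\delta\le1$, then $b^+-b^-\le\lambda\delta$, and this difference vanishes outside a set of length $4w^2$. Moreover, $b^+$ is a trapezoid with ramps of length $w^2$. Where $b^+>0$, we have

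$$(\sqrt{b^+}-\sqrt{b^-})^2\le(b^+-b^-)^{3/2}(b^+)^{-1/2},$$

so in this case the integral is at most $Cw^2(\lambda\delta)^{3/2}$. Adding the floor $e^{-u}$ only decreases differences of square roots. Thus (15) and (16) give

$$\int\Big(\sup_{\theta\in J}\sqrt{\phi_\theta}-\inf_{\theta\in J}\sqrt{\phi_\theta}\Big)^2\mathrm d\mathfrak m\le CS(\delta).\tag{19}$$

Let $f'=\sum_z\pi'_z\phi_{\theta'_z}\in\mathcal M_k(f,\Delta)$, with $\Delta$ small. By compactness and identifiability, its parameters are close to those of $f$ after relabelling. Put $\delta=\max_z|\theta'_z-\theta_z|$. If $\delta>0$, consider the strip of an atom that attains this maximum.

By (17), for at least half of the $u$ in each dyadic block, the section of the strip also avoids the supports of all other atoms of $f'$. On those sections, $f\ge\pi_z\varphi$ and $f'=\varphi e^{-u}$. As in (18), we obtain $S(\delta)\le C\Delta^2$.

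By (19), moving the atoms of $f'$ back to those of $f$ changes $f'$ by at most $C\Delta$ in $\mathfrak h$. Linear independence of the $\phi_{\theta_z}$ then gives $\|\pi'-\pi\|\le C\Delta$.

Let $\delta_\Delta$ solve $S(\delta_\Delta)=C\Delta^2$. Cut the range of each atom into intervals of length $(\varepsilon/\Delta)^2\delta_\Delta$, and the range of each weight into intervals of length $\varepsilon$. There are at most $(C\Delta/\varepsilon)^{3k}$ cells. The weights are bounded below, and $S(s\delta)\le sS(\delta)$ for $s\le1$. So (19) shows that each cell lies in a bracket of size $C\varepsilon$. This proves E for small $\Delta$, and (F2) covers the remaining radii.

**Step 4: reduction to a linear statistic.** Put $a_t=(\phi_{\theta_z+t}-\phi_{\theta_z})/f$. Let $t$ range over those values for which $\theta_z+t\in[0,1]$ has $\theta_z$ as a nearest atom. We shall prove that

$$\sup_t\{nP_na_t+n^{2/3}|t|\}=o_{\mathrm P}(1).\tag{20}$$

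This suffices. Indeed, $|a_t|\le|t|G/f$ and $P_n(G/f)=O_{\mathrm P}(1)$. By Lemma 2, uniformly in $t$ and with probability tending to one,

$$n\{P_n(\phi_{\theta_z+t}/\tilde f_n)-1\}=nP_n(a_tf/\tilde f_n)\le nP_na_t+O_{\mathrm P}(n^{1/2})|t|.$$

Applying (20) to each atom and using (2) gives $\Lambda_n(k,\infty)=o_{\mathrm P}(1)$. Consistency then follows from (F5).

To prepare for (20), write $f=\varphi(H+e^{-u})$, where $H=\sum_j\pi_jb_u(y-u\theta_j)$. Let $\mathbb B=\{H=0\}$. Then $a_t\ge0$ on $\mathbb B$, and $a_t$ has conditional mean zero given $u$. The integral of $b_u^{-1/2}$ over the ramps is $4w^2$. Hence, for each $u$ and every measurable $F\subset\mathbb R/\mathbb Z$,

$$\int_{F\cap\{H>0\}}H^{-1/2}\,\mathrm dy\le C\{\mathrm{Leb}(F)+w^2\}.\tag{21}$$

Write $a_t$ as the integral of its derivative $\dot a_t$. For any measurable $\mathbb A$, Minkowski's inequality and (F4) give

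$$\mathrm E\sup_{|t|\le2\delta}\big|n(P_n-P)[a_t;\mathbb A]\big|^{3/2}\le Cn\delta^{3/2}\sup_tP[|\dot a_t|^{3/2};\mathbb A].\tag{22}$$

The derivative vanishes off the ramps of $\theta_z+t$. For $\mathbb A_\delta=\mathbb B^c\cap\{\lambda\le1/\delta\}$, inequalities (15) and (21) therefore imply that

$$\sup_tP[|\dot a_t|^{3/2};\mathbb A_\delta]\le C\delta^{-3/2}V(\delta).\tag{23}$$

For the rest of the proof, put $\ell=\log n$. The expected number of observations in $\mathbb B\cap\{u>\ell\}$ is at most $n\int_\ell^\infty\varphi e^{-u}\,\mathrm du\le\varphi(\ell)\to0$. We work on the event that there are none.

**Step 5: displacements $|t|\le\ell^{-6}$.** Let $\delta_n=\ell^4/(n\sqrt{\log\ell})$, so that

$$nV(\delta_n)\to0,\qquad nS(\delta_n)\to\infty.$$

Fix $\delta\in[\delta_n,\ell^{-6}]$. For $|t|\le2\delta$, we bound the contributions of three regions to $nP_na_t$.

*(a) The region $\mathbb B\cap\{u\le\ell\}$.* Here $a_t\le2\lambda\delta e^u$, and $a_t$ vanishes unless $y$ is within $2u\delta$ of the support of $\theta_z$. The contribution is thus at most a nonnegative variable $Y_1$, free of $t$, with

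$$\mathrm EY_1\le8n\delta^2\int_{u\le\ell}\varphi u\lambda\,\mathrm du\le Cn\delta^2\ell.$$

*(b) The region $\mathbb A_\delta$.* We have $P[a_t;\mathbb A_\delta]\le0$, because $a_t$ is conditionally centred and is nonnegative on $\mathbb B$. By (22) and (23), the contribution is at most a nonnegative variable $Y_2$ with $\mathrm EY_2^{3/2}\le CnV(\delta)$.

*(c) The region $\mathbb B^c\cap\{\lambda>1/\delta\}$.* Here $a_t$ can be positive only on the ramps of $\theta_z$ or on an overlap set $O_u$. This set consists of the points that are outside the support of $\theta_z$, within $2u\delta$ of it, and in the support of another atom.

We have $\mathrm{Leb}(O_u)\le C(u\delta\wedge w)$. Also $O_u$ is empty unless $\langle u(\theta_z-\theta_j)\rangle\le2w+2u\delta$ for some $j\ne z$. By (17), the average of $\mathrm{Leb}(O_u)$ over $[U,2U]$ is at most $Cw(U)(U\delta\wedge1)$. Hence (16) gives

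$$\int_{\lambda>1/\delta}\varphi\,\mathrm{Leb}(O_u)\,\mathrm du\le CS(\delta)/L\le CV(\delta).$$

Let $\bar a=\varphi/f$ on the ramps of $\theta_z$ and the overlaps with $\lambda>1/\delta$, and let $\bar a=0$ elsewhere. Then $a_t\le\bar a$ on region (c). By (15) and (21), $P\bar a+P\bar a^{3/2}\le CV(\delta)$. The contribution is at most $Y_3=nP_n\bar a$, and (F4) gives

$$\mathrm EY_3+\mathrm E|Y_3-\mathrm EY_3|^{3/2}\le CnV(\delta).$$

At $\delta=\delta_n$, these bounds give $Y_1+Y_2+Y_3=o_{\mathrm P}(1)$. Since $n^{2/3}\delta_n\to0$, this proves (20) for $|t|\le2\delta_n$.

Now suppose that $t\in[\delta,2\delta]$; negative $t$ is symmetric. The strip $\mathbb W_\delta$ lies in region (c), and on it $\bar a=0$ and $a_t\le-1/2$. If $Y_4$ counts the observations in the strip, then

$$nP_na_t\le Y_1+Y_2+Y_3-Y_4/2.$$

By (18), the binomial variable $Y_4$ has mean at least $16\kappa nS(\delta)$, for some $\kappa>0$. Also $V(\delta)/S(\delta)\to0$ uniformly over the present range. Markov's and Chebyshev's inequalities show that, for large $n$,

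$$\max(Y_1,Y_2,Y_3)\le\kappa nS(\delta),\qquad Y_4\ge8\kappa nS(\delta),$$

except with probability at most $C\delta\ell^5+C\{nS(\delta)\}^{-1/2}$.

Sum this bound over $\delta=2^j\delta_n\le\ell^{-6}$, for $j\ge0$. Since $S(2\delta)\ge2S(\delta)$, the total is $O(\ell^{-1}+\{nS(\delta_n)\}^{-1/2})=o(1)$. With probability tending to one, on all of these scales,

$$nP_na_t\le-\kappa nS(\delta)\le-n^{2/3}|t|.$$

**Step 6: displacements $|t|>\ell^{-6}$.** Put

$$\mu=|t|\wedge\ell^{-1},\qquad\ell_-=\ell-24\log\ell,\qquad\mathbb X'=\mathbb B^c\cup\{u\le\ell_-\}.$$

The point $\theta=\theta_z+t$ is at distance at least $\mu$ from every atom. By (17), the support of $\theta$ lies in $\mathbb B$ for at least half of the $u\in[1/\mu,2/\mu]$. Since $Pa_t=0$ and $\ell\le1/\mu\le\ell^6$,

$$P[a_t;\mathbb X']=-\int_{\mathbb B\cap\{u>\ell_-\}}\varphi\,b_u(y-u\theta)\,\mathrm d\mathfrak m\le-\frac{c\mu}{\log^5\ell}.\tag{24}$$

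We split $\mathbb X'$ into three sets $\mathbb A$, and bound $\sup_{|t|\le1}|n(P_n-P)[a_t;\mathbb A]|$ for each.

- For $\mathbb A=\mathbb B\cap\{u\le\ell_-\}$, we have $P[|\dot a_t|^{3/2};\mathbb A]\le Ce^{\ell_-/2}=Cn^{1/2}\ell^{-12}$. By (22), the supremum is $O_{\mathrm P}(n\ell^{-8})$.
- For $\mathbb A=\mathbb B^c\cap\{\lambda\le\sqrt n\}$, inequalities (22) and (23) give $O_{\mathrm P}(n^{5/6})$.
- For $\mathbb A=\mathbb B^c\cap\{\lambda>\sqrt n\}$, use $|a_t|\le\varphi/f$ and $\int_{\lambda>\sqrt n}\varphi\,\mathrm du\le Cn^{-1/2}$. The supremum is $O_{\mathrm P}(n^{1/2})$.

Only $\mathbb B\cap\{\ell_-<u\le\ell\}$ remains. On this set,

$$0\le a_t\le e^u\{1\wedge\lambda(\ell)|t|\}\le e^u\lambda(\ell)\mu.$$

The sum of $e^u$ over the observations in this set has mean at most $n\int_{\ell_-}^\ell\varphi\,\mathrm du\le Cn\ell^{-2}\log^{-3}\ell$. Its contribution to $nP_na_t$ is therefore $\mu\,O_{\mathrm P}(n/\ell)$, uniformly in $t$.

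Combining these bounds with (24) gives

$$nP_na_t\le-\frac{cn\mu}{\log^5\ell}+O_{\mathrm P}(n\ell^{-8})+\mu\,O_{\mathrm P}(n/\ell).$$

As $\mu\ge\ell^{-6}$, the right-hand side is below $-n\ell^{-7}\le-n^{2/3}$ for all such $t$, with probability tending to one. This completes the proof of (20), and of the theorem. ∎

## Appendix B

The proofs use the following known results.

**(F1)** (van der Vaart and Wellner, 1996, Lem. 3.4.3.) Define the Bernstein norm by $\|g\|_B^2=2Q(e^{|g|}-1-|g|)$. Suppose that $\|g\|_B<\Delta$ throughout a class $\mathcal G$, and put $J=\int_0^\Delta\{1+\log N_{[\,]}(\varepsilon,\mathcal G,\|\cdot\|_B)\}^{1/2}\,\mathrm d\varepsilon$. For an IID sample from $Q$ and a universal constant $C$,

$$\mathrm E\sup_{g\in\mathcal G}\sqrt n\,|(P_n-Q)g|\le CJ\Big(1+\frac J{\Delta^2\sqrt n}\Big).$$

**(F2)** (NN, proof of Lem. 7; van de Geer, 2000, Thm. 7.4.) Under A2, A3 and A5, members of $\mathcal M_k$ are Lipschitz in their parameters with coefficient $CG$, and $H_{[\,]}(\varepsilon,\mathcal M_k)\le C\log(e/\varepsilon)$ for $\varepsilon\le1$. If the sample is drawn from $f\in\mathcal M_k$, a maximum likelihood estimator in $\mathcal M_k$ satisfies $\mathfrak h^2(\hat f,f)=O_{\mathrm P}(n^{-1}\log n)$.

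**(F3)** (van der Vaart, 1998, Thm. 19.5 and Lem. 19.24.) Suppose that a class has polynomial bracketing numbers in $\mathcal L_2(P)$. If random members $\hat g_n$ of it satisfy $\|\hat g_n\|_{\mathcal L_2(P)}=o_{\mathrm P}(1)$, then $\sqrt n(P_n-P)\hat g_n=o_{\mathrm P}(1)$.

**(F4)** (von Bahr and Esseen, 1965.) Independent centred variables satisfy $\mathrm E|\sum_iZ_i|^{3/2}\le2\sum_i\mathrm E|Z_i|^{3/2}$.

**(F5)** (NN, Lem. 6 and Thm. 8.) Under A1–A4, the maximised average log-likelihood of each order converges to its population value. With B1, the probability of underestimating the order therefore tends to zero. If A5 also holds and $D_n(k,l)/\log n\to\infty$ for all $k<l\le\bar k$, then the IC is consistent.
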